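# On Convergence and Social Welfare in Stochastic Games with Paid Incentives

Claude

*Autonomous unpublished manuscript*

***Abstract*—Self-interested learners that pay each other out of their own rewards can learn to cooperate in the Prisoner's Dilemma. We show that this reflects a general principle: when each payer differentiates its own return net of payments, the joint learning process has an energy function in every smooth $n$-player game, including games with simultaneous moves. We study a sample-based variant of "Learning to Incentivize Other Learning Agents". Its incentives are linear in features that span the returns, are subject to weight decay, and are learned at a common rate. Payers are patient, meaning that they put a small weight on the immediate cost of a payment. We prove three results. 1. With suitably decreasing step sizes and cost weights, the gradients of social welfare and of every agent's net return vanish almost surely. 2. In finite discounted stochastic games with a full-support initial distribution, softmax learners with a shared log-barrier need only polynomially many episodes to reach an approximate Nash equilibrium of the game with the learned payments. At this equilibrium, no single agent can appreciably raise welfare. 3. With exploration noise and fast incentive learning, expected welfare eventually stays arbitrarily close to its global optimum in every finite discounted stochastic game.**

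***Index Terms*—Stochastic Games, Cooperation, Paid Incentives, Policy Gradient, Social Welfare**

## I. Introduction

Autonomous agents that share an environment impose costs and benefits on each other. When each follows the gradient of its own return, two things can go wrong. Learning may cycle forever, or it may settle on an outcome that is bad for everybody. Coase [1] argued that voluntary payments remove such inefficiency when bargaining is costless. Learning agents do not bargain, however. They adjust parameters in response to their own experience, and it is not clear that payments learned in this way serve the group.

Yang et al. [2] proposed "learning to incentivize others" (LIO). An agent rewards its peers and tunes these rewards by differentiating through their learning steps. LIO reaches nearly optimal collective returns in experiments. Its authors prove convergence for one Prisoner's Dilemma (PD) and point out that the coupled updates are hard to analyze in general Markov games.

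Sun et al. [3] added the requirement that incentives be *paid*, so that reward is conserved. For symmetric PDs with identical initial conditions, they found a threshold on the learning rate that decides whether full cooperation is reached. They list unequal agents and other games as open directions.

Both analyses track a few scalar variables in a game where the desirable action is known in advance. They leave the underlying question open: do selfishly learned payments make a group optimize its welfare in an arbitrary game?

We answer this question positively for a natural paid form of LIO (Algorithm 1). No agent in it evaluates social welfare. Our contributions are as follows.

- We find an energy function, namely the sum of the squared net reward vectors, suitably scaled, minus social welfare. It decreases in expectation in every smooth game, up to an error proportional to the cost weight (Lemma 2).
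- We deduce that the gradients of welfare and of all net returns vanish under suitable step sizes and cost weights. The rate is that of single-agent stochastic gradient ascent. No separation of time scales is needed (Theorem 3).
- For finite stochastic games with a full-support initial distribution, we prove a polynomial sample bound for regularized softmax learners. With high probability, at a random iteration each agent's policy is nearly optimal from the viewpoint of *every* agent, given the payments and the other policies (Theorem 4).
- For every finite stochastic game, we prove that exploration noise and fast incentive learning bring expected welfare close to its global optimum at all late iterations. This result has no time bound (Theorem 6).

All results assume patient payers, a common incentive learning rate, and linear incentives with weight decay. They describe what the learners do. We do not claim that following the learning rule is itself an equilibrium.

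Section II reviews earlier work. Section III contains the model and the proofs. Section IV treats examples, and Section V discusses what remains open.

## II. Related Work

Action trading [4], gifting [5] and LIO [2] let learners exchange rewards. LIO is related to the opponent shaping of LOLA [6]. D3C [7] learns budget-balanced reward mixtures by descending a local bound on the price of anarchy. Outside special games, the evidence that these methods reach high welfare is experimental.

General welfare guarantees are available when a planner sets the incentives. Maheshwari et al. [8], for example, let an operator charge each learner its externality. Without a planner, Scheid et al. prove online Coase theorems for two bandit learners [9] and for principals and agents arranged in a tree [10]. Helou [11] considers a principal and an agent in a Markov decision process. In these models, a fixed hierarchy determines who pays whom.

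The closest result is due to Liu, Farina and Ozdaglar [12]. In polymatrix games, they sustain every stationary point of welfare by peer transfers that are conditional on following a prescribed strategy. They also give a polynomial algorithm and a decentralized learning dynamic. Their implementation result for general finite games uses a mediator. Our games have states and need no pairwise structure, and our payments arise from each payer's own gradient.

Strategic commitment to payments is a different problem, in which efficiency can fail [13], [14]. Specially designed trial-and-error rules select efficient outcomes without any payments [15], [16]. Those rules are not gradient ascent on the agents' own returns.

Several of our tools are borrowed. Canceling a cross term against a quadratic function of adapted parameters is a classical device of adaptive control [17]. The log-barrier argument comes from Agarwal et al. [18]. The comparison rewards in Lemma 5 are a form of difference reward [19]. Comparing noisy gradient steps with a diffusion follows the approach of Raginsky et al. [20]. To our knowledge, the identity in Lemma 1 and the resulting energy function are new.

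## III. Stochastic Games with Paid Incentives

Norms are Euclidean for vectors and spectral for matrices. A symbol without an agent index denotes the stacked vector, so that $|\rho|^2=\sum_i|\rho^i|^2$.

**Definition 1.** *A game with $n\ge2$ agents consists of the following elements.*

- *Agent $j$ controls a real parameter vector $\theta^j$. An episode $\omega$ is drawn from a density $p_\theta$. Its score is $s=\nabla_\theta\log p_\theta(\omega)$, with blocks $s^j$.*
- *All agents observe a feature vector $\phi(\omega)$ with $|\phi|\le1$. Its mean is $m(\theta)$.*
- *Agent $i$ earns $\langle r^i,\phi(\omega)\rangle$. Social welfare is $W(\theta)=\langle w,m(\theta)\rangle$, where $w=\sum_ir^i$.*

Every game with bounded returns has such features, since $\phi$ can be the scaled vector of realized returns. Simultaneous moves, partial observation and continuous actions are all allowed.

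We also allow a shared policy regularizer $U(\theta)\le0$, which is needed only in Theorem 4. Put $G(\theta)=\mathbb E_\theta[s\phi^\top]$.

**Assumption 1.** *The policy gradient formula $\nabla\langle v,m\rangle=Gv$ holds for every $v$. For some $L\ge1$ and all $\theta$, we have $\mathbb E_\theta|s|^2\le L^2$ and $|\nabla U|\le L$. The maps $G$ and $\nabla U$ are $L$-Lipschitz.*

This assumption is in force throughout. It implies $|G|\le L$.

**Definition 2.** *In a game with* paid incentives, *agent $i$ holds a vector $\eta^{ij}$ for each $j\ne i$ and pays agent $j$ the amount*

$$\langle\eta^{ij},\phi(\omega)\rangle+h(\eta^{ij})\ \ge0,\qquad h(\eta):=\sup_{\omega}\langle-\eta,\phi(\omega)\rangle .$$

*The* net value *$V^i(\theta,\eta)$ is agent $i$'s expected return plus its expected receipts minus its expected payments.*

The constant $h$ is the smallest one that makes the payment nonnegative. For instance, let $\phi$ indicate cooperation by $j$. Then a positive $\eta^{ij}$ rewards cooperation and a negative one rewards defection. The function $h$ is convex and 1-Lipschitz.

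The net reward vector of agent $i$ is

$$\rho^i=r^i+\sum_{k\ne i}(\eta^{ki}-\eta^{ik}). \tag{1}$$

Thus $\nabla_\theta V^i=G\rho^i$. Because incentives are paid, $\sum_i\rho^i=w$ and $\sum_iV^i=W$.

In iteration $t$, the agents play two independent episodes under $\theta_t$. Denote their scores and features by $(s,\phi)$ and $(\bar s,\bar\phi)$. Each agent takes a policy gradient step on its own net reward:

$$\theta^j_{t+1}=\theta^j_t+\alpha X^j_t,\qquad X^j_t=s^j\langle\rho^j_t,\phi\rangle+\nabla_jU(\theta_t). \tag{2}$$

From the second episode, agent $i$ estimates how the policies affect its own regularized net value:

$$g^i=\bar s\,\langle\rho^i_t,\bar\phi\rangle+\nabla U(\theta_t). \tag{3}$$

Write $g^{ij}$ for block $j$ of $g^i$. By (2), $\partial\theta^j_{t+1}/\partial\eta^{ij}=\alpha s^j\phi^\top$. The chain rule therefore estimates agent $i$'s marginal gain through agent $j$'s learning as $\alpha\phi\langle s^j,g^{ij}\rangle$.

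The payer weighs this gain against the current payment plus the penalty $\frac12|\eta^{ij}|^2$. We write the weight of this cost as $\alpha\varepsilon$, where $0<\varepsilon\le1$. With learning rate $\beta>0$, the update is

$$\eta^{ij}_{t+1}=\eta^{ij}_t+\alpha\beta\Big[\phi\,\langle s^j,g^{ij}\rangle-\varepsilon\big(\phi+u^{ij}_t+\eta^{ij}_t\big)\Big]. \tag{4}$$

Here $u^{ij}_t$ is a subgradient of $h$ at $\eta^{ij}_t$, chosen before the episodes are drawn.

```
Algorithm 1  Learning with paid incentives
Inputs: learning rates α, β; cost parameter ε; initial θ, η
for t = 0, 1, 2, ... do
    Play two independent episodes and settle the payments
    Each agent i computes X^i and g^i from its own net reward
    Each agent i updates θ^i by (2) and every η^ij by (4)
end for
```

A small $\varepsilon$ describes a patient payer, since a payment is made once while its effect on the recipient persists. LIO has a cost weight of the same kind. In [3], the ratio of cost weight to policy step is $(1-\gamma)/\alpha$, so the threshold found there reads $\varepsilon\le R-S$.

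A payer needs its own reward vector, the incentives it gives and receives, and the recipients' scores. It does not need their reward vectors. As in LIO, it differentiates only through the recipients' updates.

Apart from linear incentives and weight decay, we depart from LIO in two ways. The second episode is drawn before the policy step. More importantly, (2) and (3) use rewards net of payments. Section IV shows that the latter is essential.

Let $\Pi_i$ be the orthogonal projection onto the coordinates of $\theta^i$, and let $\mathbb E_t$ condition on the past at the start of iteration $t$. Define

$$y^i=G\rho^i+\nabla U,\qquad Q=\sum_i|y^i|^2,\qquad F=W+nU .$$

The vector $y^i$ is the gradient of $V^i+U$ with respect to *all* policies. We have $\sum_iy^i=\nabla F$, and hence $|\nabla F|^2\le nQ$. Finally, set $K=|r|^2+4n^3+1$.

The first lemma shows that the $n(n-1)$ incentive updates add up to a simple law for the net rewards.

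**Lemma 1.** *We have $\rho_{t+1}=\rho_t+\alpha\beta Y_t$, where*

$$\mathbb E_tY^i_t=G^\top(\Pi_i\nabla F-y^i)-\varepsilon(\rho^i-r^i+q^i) \tag{5}$$

*for a vector $q$ with $|q|^2\le4n^3$. Moreover, $\mathbb E_tX_t=\sum_i\Pi_iy^i$, and*

$$\mathbb E_t|X_t|^2\le2L^2(1+|\rho|^2),\qquad \mathbb E_t|Y_t|^2\le7KL^4(1+|\rho|^2). \tag{6}$$

*All right-hand sides are evaluated at iteration $t$.*

*Proof.* Put $q^i=\sum_{k\ne i}(u^{ki}-u^{ik})$, so that $|q^i|\le2n$. Insert (4) into (1). The terms $\varepsilon\phi$ cancel, which leaves

$$Y^i=\phi\Big(\sum_{k\ne i}\langle s^i,g^{ki}\rangle-\sum_{k\ne i}\langle s^k,g^{ik}\rangle\Big)-\varepsilon(\rho^i-r^i+q^i).$$

Adding $\langle s^i,g^{ii}\rangle$ to both sums gives

$$Y^i=\phi\,\Big\langle s,\ \Pi_i\sum_kg^k-g^i\Big\rangle-\varepsilon(\rho^i-r^i+q^i). \tag{7}$$

The two episodes are independent and $\mathbb E_tg^k=y^k$, so (5) follows. The claims about $X$ follow directly from (2).

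In the same way, (3) gives $\mathbb E_t|g^k|^2\le2L^2(1+|\rho|^2)$. Also, $|\Pi_i\sum_kg^k-g^i|\le\sum_k|g^k|$. The first term of (7) therefore has second moment at most $2n^2L^4(1+|\rho|^2)$. Summing over $i$,

$$\mathbb E_t|Y|^2\le4n^3L^4(1+|\rho|^2)+6\big(|\rho|^2+|r|^2+4n^3\big)\le7KL^4(1+|\rho|^2).\qquad\square$$

We now define the *energy*

$$\mathcal E=\frac1{2\beta}\sum_i|\rho^i|^2-F(\theta)+|w| . \tag{8}$$

Since $F\le W\le|w|$, we have $\mathcal E\ge|\rho|^2/(2\beta)\ge0$. As $\sum_i\rho^i$ is fixed, the first term measures how far the agents' interests differ. Selfish policy steps can lower welfare. The next proof shows that the incentive steps offset any such loss by reducing the first term.

**Lemma 2.** *Suppose that*

$$\alpha\le\frac{\varepsilon}{KL^4(1+7\beta)}. \tag{9}$$

*Then $\mathbb E_t\mathcal E_{t+1}\le\mathcal E_t-\alpha Q_t+\alpha\varepsilon K$.*

*Proof.* We have $|w|\le\sqrt n\,|r|\le(n+|r|^2)/2$. Hence $\nabla F$ has Lipschitz constant at most $L(|w|+n)\le KL/2$. Expanding (8),

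$$\mathbb E_t\mathcal E_{t+1}-\mathcal E_t\le\alpha\big(\langle\rho,\mathbb E_tY\rangle-\langle\nabla F,\mathbb E_tX\rangle\big)+\frac{\alpha^2}2\Big(\beta\,\mathbb E_t|Y|^2+\frac{KL}2\,\mathbb E_t|X|^2\Big). \tag{10}$$

By (6) and (9), the second-order term is at most $\frac{\alpha\varepsilon}2(1+|\rho|^2)$.

The vectors $\Pi_i\nabla F-y^i$ sum to zero over $i$. In the following sum we may therefore replace $G\rho^i$ by $y^i=G\rho^i+\nabla U$:

$$\sum_i\langle G\rho^i,\Pi_i\nabla F-y^i\rangle=\sum_i\langle y^i,\Pi_i\nabla F-y^i\rangle=\langle\nabla F,\mathbb E_tX\rangle-Q .$$

By (5), the first-order term of (10) thus equals $-\alpha Q-\alpha\varepsilon\langle\rho,\rho-r+q\rangle$. Finally,

$$-\langle\rho,\rho-r+q\rangle\le-\tfrac12|\rho|^2+\tfrac12|r-q|^2\le-\tfrac12|\rho|^2+K-1 .$$

Adding the two bounds cancels the terms in $|\rho|^2$ and proves the claim. $\square$

**Theorem 3.** *Consider any game satisfying Assumption 1, any initial state, and any $\beta>0$.*

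*a) If (9) holds, then for every $N\ge1$,*

$$\frac1N\sum_{t<N}\mathbb EQ_t\le\frac{\mathcal E_0}{\alpha N}+\varepsilon K .$$

*For $\varepsilon=N^{-1/2}$ and equality in (9), the bound is $O(N^{-1/2})$.*

*b) Let deterministic sequences $\alpha_t,\varepsilon_t$ satisfy (9), $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t\varepsilon_t<\infty$. Then, almost surely, the net reward vectors stay bounded and $Q_t\to0$. In particular, for $U=0$,*

$$\nabla W(\theta_t)\to0\qquad\text{and}\qquad\nabla_\theta V^i(\theta_t,\eta_t)\to0\quad\text{for every }i.$$

An admissible choice in b) is $\varepsilon_t=(t+1)^{-2/3}$ with equality in (9).

*Proof.* *a)* Sum Lemma 2 over $t$ and use $\mathcal E_N\ge0$.

*b)* We use the Robbins–Siegmund theorem [21]. It states that if nonnegative adapted sequences satisfy $\mathbb E_tZ_{t+1}\le Z_t-a_t+b_t$ with $\sum b_t<\infty$, then almost surely $Z_t$ converges and $\sum a_t<\infty$. By Lemma 2, $\mathcal E_t$ converges and $\sum\alpha_tQ_t<\infty$. In particular, $\rho_t$ is bounded.

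Let $z=(\theta,\rho)$ and write $z_{t+1}-z_t=\alpha_t(f_t+M_t)$, where $\alpha_tf_t$ is the conditional mean. Lemma 1 gives a constant $C$ with

$$|f_t|\le C\big(\sqrt{Q_t}+\varepsilon_t(1+|\rho_t|)\big),\qquad\mathbb E_t|M_t|^2\le C(1+|\rho_t|^2).$$

Since $\alpha_t\le\varepsilon_t$, we have $\sum\alpha_t^2<\infty$. The martingale $\sum\alpha_tM_t$ thus has almost surely summable conditional variances, so it converges.

Let $t'$ be the first index with $\sum_{k=t}^{t'-1}\alpha_k\ge1$. This sum is at most 2. By Cauchy–Schwarz,

$$\sum_{k=t}^{t'-1}\alpha_k\sqrt{Q_k}\le\Big(2\sum_{k\ge t}\alpha_kQ_k\Big)^{1/2}\to0 .$$

Together with $\sum\alpha_t\varepsilon_t<\infty$ and the convergence of the martingale, this gives $\max_{t\le k<t'}|z_k-z_t|\to0$. We also have $\min_{t\le k<t'}Q_k\le\sum_{k\ge t}\alpha_kQ_k\to0$. Each $y^i$ is Lipschitz in $z$ on sets where $\rho$ is bounded, so $Q_t\to0$. $\square$

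Small gradients alone can be misleading, because a softmax policy has a small gradient whenever it is nearly deterministic. For finite games we therefore prove guarantees on the values themselves.

**Definition 3.** *A* finite stochastic game *has finitely many states $x$ and joint actions $a=(a^1,\dots,a^n)$, rewards $r^i(x,a)\in[0,1]$, a transition kernel, an initial distribution $\mu$, and a discount factor $\gamma\in[0,1)$. Agents move simultaneously according to policies $\pi^j_{\theta^j}(a^j|x)$. The logarithms of these policies have bounded, continuous first and second derivatives in $\theta^j$.*

To fit Definition 1, end an episode after each step with probability $1-\gamma$, and let $\phi$ be the unit vector of the last pair $(x,a)$. Then $m$ is the normalized discounted occupancy measure, and $\langle r^i,m\rangle$ is the normalized discounted return. In expectation, the incentives amount to nonnegative per-step payments that depend on $(x,a)$.

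Let $B\ge1$ bound the derivatives in Definition 3. An episode of length $\ell$ has $|s|\le\sqrt nB\ell$ and $|\nabla s|\le B\ell$, and $\mathbb E\ell^2\le2/(1-\gamma)^2$. Moreover, $\nabla^2\langle v,m\rangle=\mathbb E[\langle v,\phi\rangle(ss^\top+\nabla s)]$. The conditions on $s$ and $G$ in Assumption 1 therefore hold with $L=3nB^2/(1-\gamma)^2$.

Let $d$ be the state marginal of $m$. For a reward vector $v$, let $A^j_v(x,a^j)$ be its advantage function under the current policies, averaged over the other agents' actions. We use two standard facts [18]. The first is the policy gradient theorem:

$$\nabla_j\langle v,m\rangle=\sum_xd(x)\sum_{a^j}\nabla_j\pi^j(a^j|x)\,A^j_v(x,a^j). \tag{11}$$

The second is the performance difference lemma. If agent $j$ alone changes its policy, and the new occupancy measure $\tilde m$ has marginal $\tilde m(x,a^j)$, then

$$\langle v,\tilde m-m\rangle=\sum_{x,a^j}\tilde m(x,a^j)\,A^j_v(x,a^j). \tag{12}$$

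**Theorem 4.** *Consider a finite stochastic game with tabular softmax policies, at most $A_{\max}$ actions per agent, and $\mu_{\min}=\min_x\mu(x)>0$. Given $\delta\in(0,1)$ and $\beta>0$, set*

$$\lambda=\frac{\delta(1-\gamma)\mu_{\min}}{nA_{\max}},\qquad U=\lambda\sum_{j,x,a^j}\log\pi^j(a^j|x),\qquad\varepsilon=\frac{\delta\lambda^2}{2K}.$$

*Run Algorithm 1 from $\theta_0=0$, $\eta_0=0$ with equality in (9). Draw $t$ uniformly from $\{0,\dots,N-1\}$, where $N=\lceil\mathcal E_0/(\alpha\varepsilon K)\rceil$. With probability at least $1-\delta$,*

$$V^i(\tilde\pi^j,\pi_t^{-j};\eta_t)\le V^i(\pi_t;\eta_t)+\delta/n\qquad\text{for all }i,\ j\text{ and all policies }\tilde\pi^j. \tag{13}$$

*In that event, $\pi_t$ is a $\delta$-Nash equilibrium of the game with the payments fixed at $\eta_t$, and no unilateral change of policy raises welfare by more than $\delta$. For fixed $\beta$, the number $N$ is polynomial in the size of the reward tables, $1/(1-\gamma)$, $1/\mu_{\min}$ and $1/\delta$.*

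*Proof.* Let agent $j$ have $k_j$ actions. The derivative of $U$ in the coordinate $(j,x,a^j)$ is $\lambda(1-k_j\pi^j(a^j|x))$, which has absolute value at most 1. The Hessian of $U$ has norm at most $\lambda A_{\max}\le1$. So Assumption 1 holds with a polynomial $L$. The quantities $K$ and $\mathcal E_0$ are polynomial as well, and hence so is $N$.

Theorem 3a gives $\mathbb EQ_t\le2\varepsilon K=\delta\lambda^2$. By Markov's inequality, $Q_t\le\lambda^2$ with probability at least $1-\delta$. In that event, every coordinate of every $y^i$ is at most $\lambda$. By (11), this reads

$$d(x)\,\pi^j(a^j|x)\,A^j_{\rho^i}(x,a^j)+\lambda\big(1-k_j\pi^j(a^j|x)\big)\le\lambda .$$

Cancel $\lambda$, divide by $\pi^j(a^j|x)>0$, and use $d(x)\ge(1-\gamma)\mu_{\min}$. This gives $A^j_{\rho^i}\le\delta/n$ everywhere, so (12) yields (13).

Taking $i=j$ gives the equilibrium claim. Summing (13) over $i$ gives the welfare claim. $\square$

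Without payments, finding an equilibrium to inverse-polynomial accuracy is PPAD-hard even for two agents and one state [22]. The learners avoid this obstacle by turning the game into one in which they agree about every unilateral change.

Theorem 4 still permits coordination failures that only a joint change can repair. To overcome these, we set $U=0$ and let each agent explore independently. We keep (4) and replace (2) by

$$\theta_{t+1}=\theta_t+\alpha(X_t-\tau\theta_t)+\sqrt{2\alpha\tau}\,\xi_t . \tag{14}$$

Here $\tau\in(0,1]$, and the $\xi_t$ are independent standard Gaussian vectors. The analysis compares the net rewards with rewards that make each agent bear exactly its own effect on welfare. The agents never compute these comparison rewards.

**Lemma 5.** *In a finite stochastic game, define $\psi^i(\theta)(x,a)=A^i_w(x,a^i)$. Then $\psi$ and its first two derivatives are bounded, and $G\psi^i=\Pi_i\nabla W$.*

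*Proof.* Since $\gamma<1$, advantages are rational functions of the policy tables with no poles on the compact set of all such tables. The tables have bounded first and second derivatives in $\theta$. This proves the bounds.

Next, fix $\theta$ and consider

$$\langle\psi^i(\theta),m(\tilde\theta)\rangle=\sum_xd_{\tilde\theta}(x)\sum_{a^i}\pi^i_{\tilde\theta^i}(a^i|x)\,A^i_w(x,a^i).$$

The inner sum vanishes at $\tilde\theta=\theta$. When we differentiate in $\tilde\theta$ at that point, only the derivative of $\pi^i$ contributes. By (11), the result is $\Pi_i\nabla W$. $\square$

Let $\mathcal W_1$ denote the Wasserstein-1 distance. Let $\nu_\tau$ be the probability measure with density proportional to $\exp\big(W(\theta)/\tau-|\theta|^2/2\big)$.

**Theorem 6.** *Consider any finite stochastic game, with $U=0$ and the updates (4) and (14). For all $\tau\in(0,1]$ and $\delta>0$, there is an $\varepsilon_0>0$ with the following property. If*

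$$\varepsilon\le\varepsilon_0,\qquad\beta\ge\varepsilon^{-2},\qquad0<\alpha\le\beta^{-2}, \tag{15}$$

*then from every initial state,*

$$\limsup_{t\to\infty}\ \mathcal W_1\big(\operatorname{law}(\theta_t),\nu_\tau\big)\le\delta .$$

*Consequently, for every $\delta>0$ there are $\tau$ and $\varepsilon_0$ such that (15) implies*

$$\liminf_{t\to\infty}\ \mathbb E\,W(\theta_t)\ \ge\ \sup_\theta W(\theta)-\delta .$$

*For tabular softmax policies, this supremum is the optimal welfare over all joint policies, including correlated and history-dependent ones.*

*Proof.* Constants $C,C_1,C_2,c$ depend only on the game, the policy class and $\tau$. Constants $C_H$ may also depend on a time horizon $H$. None of them depends on $\alpha$, $\beta$, $\varepsilon$ or the initial state. We take $\varepsilon_0\le1/2$, so that $\alpha\le\min\{\varepsilon,1/4\}$. Put

$$e=\rho-\psi(\theta),\qquad J=\sum_i|Ge^i|^2,\qquad Z=1+|e|^2+|\theta|^2 .$$

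*a) One-step estimates.* Lemmas 1 and 5 give

$$\mathbb E_tX=\nabla W+\sum_i\Pi_iGe^i,\qquad\mathbb E_tY^i=-G^\top Ge^i-\varepsilon(e^i+\psi^i-r^i+q^i).$$

Since $\psi-r+q$ is bounded, it follows that

$$|\mathbb E_tX-\nabla W|^2\le J,\qquad2\langle e,\mathbb E_tY\rangle\le-2J-\varepsilon|e|^2+C\varepsilon . \tag{16}$$

By (6), the conditional second moments of $X$ and $Y$ are at most $C(1+|e|^2)$.

Let $\Delta=\psi(\theta_{t+1})-\psi(\theta_t)$. As $\psi$ is Lipschitz, $\mathbb E_t|\Delta|^2\le C\alpha Z$. To bound the mean of $\Delta$, split it at the point $\theta_t+\sqrt{2\alpha\tau}\,\xi_t$. The Gaussian part has mean of norm at most $C\alpha$ by Taylor's formula. The remaining part has norm at most $C\alpha|X-\tau\theta_t|$. Thus $|\mathbb E_t\Delta|\le C\alpha\sqrt Z$.

Now expand the square of $e_{t+1}=e_t+\alpha\beta Y-\Delta$. Using (16) and $\alpha^2\beta^2\le\alpha$, we obtain

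$$\mathbb E_t|e_{t+1}|^2\le|e_t|^2-2\alpha\beta J_t-\alpha\beta\varepsilon|e_t|^2+C_1\alpha\beta\varepsilon+C_1\alpha Z_t . \tag{17}$$

Similarly, expand the square of (14). We have $2\langle\theta,\mathbb E_tX\rangle\le\frac\tau2|\theta|^2+\frac2\tau|\mathbb E_tX|^2$ and $\alpha\tau\le\frac14$. After enlarging $C_1$,

$$\mathbb E_t|\theta_{t+1}|^2\le(1-\alpha\tau)|\theta_t|^2+C_1\alpha(1+|e_t|^2). \tag{18}$$

*b) The selfish gradients track the welfare gradient.* Set

$$b=\frac{C_1+1}\tau,\qquad\Lambda=C_1(1+b)+1,\qquad\Psi=\frac\Lambda{\beta\varepsilon}|e|^2+b|\theta|^2 .$$

Require $\varepsilon_0\le1/\Lambda$. Then $\Lambda/(\beta\varepsilon)\le1$ by (15). Multiplying (17) by $\Lambda/(\beta\varepsilon)$ and (18) by $b$, and adding, gives

$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\alpha\big(J_t/\varepsilon+|e_t|^2+|\theta_t|^2\big)+\alpha C_2, \tag{19}$$

where $C_2=C_1(\Lambda+1+b)$.

Since $\Psi\le b(|e|^2+|\theta|^2)$, we get $\mathbb E\Psi_{t+1}\le(1-\alpha/b)\mathbb E\Psi_t+\alpha C_2$. So there is a $t_0$ such that $\mathbb E\Psi_t\le bC_2+1$ for all $t\ge t_0$. In particular, $\mathbb E|\theta_t|^2\le C$ for these $t$.

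Fix $H\ge1$ and $t\ge t_0$, and let $M=\lceil H/\alpha\rceil$. Summing (19) yields

$$\alpha\sum_{k<M}\mathbb EJ_{t+k}\le C_H\,\varepsilon,\qquad\alpha\sum_{k<M}\mathbb E|e_{t+k}|^2\le C_H . \tag{20}$$

*c) Comparison with a diffusion.* The map $f(\theta)=\nabla W(\theta)-\tau\theta$ is Lipschitz. Let $\zeta$ solve

$$d\zeta=f(\zeta)\,du+\sqrt{2\tau}\,d\mathcal B,\qquad\zeta(0)=\theta_t .$$

Choose the Brownian motion $\mathcal B$ so that its increment on $[k\alpha,(k+1)\alpha]$ is $\sqrt\alpha\,\xi_{t+k}$. The Gaussian terms then cancel in $\theta_{t+k}-\zeta(k\alpha)$. For $k\le M$, this difference equals $\alpha\sum_{l<k}[f(\theta_{t+l})-f(\zeta(l\alpha))]$ plus three errors.

- The bias is $\alpha\sum_{l<k}[\mathbb E_{t+l}X_{t+l}-\nabla W(\theta_{t+l})]$. By (16), (20) and Cauchy–Schwarz, its expected norm is at most $C_H\sqrt\varepsilon$.
- The sampling error is the martingale $\alpha\sum_{l<k}[X_{t+l}-\mathbb E_{t+l}X_{t+l}]$. By (20), its second moment is at most $C\alpha^2\sum_{l<M}(1+\mathbb E|e_{t+l}|^2)\le C_H\alpha$.
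- The discretization error is $\sum_{l<k}\int_{l\alpha}^{(l+1)\alpha}[f(\zeta(l\alpha))-f(\zeta(u))]\,du$. On $[0,H+1]$ we have $\mathbb E|\zeta(u)|^2\le C_H$, so increments of $\zeta$ within one step have expected norm at most $C_H\sqrt\alpha$. The expected norm of this error is therefore at most $C_H\sqrt\alpha$.

The discrete Gronwall inequality and $\alpha\le\varepsilon$ now give

$$\mathbb E|\theta_{t+M}-\zeta(M\alpha)|\le C_H\sqrt\varepsilon . \tag{21}$$

*d) Mixing.* We use a result of Eberle [23]. Suppose that $f$ is Lipschitz and that, for some $\kappa>0$, we have $\langle z-z',f(z)-f(z')\rangle\le-\kappa|z-z'|^2$ whenever $|z-z'|$ is large enough. Then running the diffusion for time $u$ multiplies the $\mathcal W_1$ distance between any two initial laws by at most $Ce^{-cu}$, where $c>0$.

The hypothesis holds with $\kappa=\tau/2$ because $\nabla W$ is bounded. The measure $\nu_\tau$ is invariant because $f$ is $\tau$ times the gradient of its log-density. Combining this with (21) and $\mathbb E|\theta_t|^2\le C$,

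$$\mathcal W_1\big(\operatorname{law}(\theta_{t+M}),\nu_\tau\big)\le Ce^{-cH}+C_H\sqrt\varepsilon\qquad\text{for all }t\ge t_0 .$$

Choosing first $H$ and then $\varepsilon_0$ proves the first claim.

*e) Welfare.* Let $W^*=\sup W$. The open set $\{W>W^*-\delta/8\}$ is nonempty, so it has standard Gaussian measure $p>0$. Hence

$$\nu_\tau\{W\le W^*-\delta/4\}\le e^{-\delta/(8\tau)}/p .$$

As $W$ is bounded, $\int W\,d\nu_\tau\ge W^*-\delta/2$ for small $\tau$. As $W$ is Lipschitz, the first claim, applied with a sufficiently small tolerance, gives the second.

Finally, the Markov decision process with reward $w$ and joint actions has an optimal deterministic stationary policy. This policy is a product of individual policies and is a limit of softmax policies. $\square$

## IV. Examples

*a) The Prisoner's Dilemma.* Let the payoffs, scaled to $[0,1]$, satisfy $T>R>P>S$ and $2R>T+S$. When one agent switches to cooperation, welfare changes by $2R-T-S$ or by $T+S-2P$, depending on the other's action.

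If $T+S>2P$, both changes are positive. In the event described in Theorem 4, each agent then defects with probability at most

$$\frac{\delta}{\min\{2R-T-S,\ T+S-2P\}} .$$

If $T+S\le2P$, no unilateral change improves on the welfare of mutual defection. Theorem 6 still applies, and mutual cooperation is the unique welfare maximizer. With suitable parameters, its probability is therefore eventually arbitrarily close to 1, from any initial policies and incentives.

*b) Why net rewards matter.* Suppose that only agent 2 acts and only agent 1 pays. Agent 2 helps with probability $m=1/(1+e^{-\theta})$, and $\phi$ indicates help. Helping costs agent 2 an amount $c>0$ and gives agent 1 a benefit $b>0$. Write $m'=m(1-m)$. For $U=0$ and an incentive $\eta>0$, the mean dynamics of Algorithm 1 are

$$\dot\theta=m'(\eta-c),\qquad\dot\eta=\beta\big[m'^2(b-\eta)-\varepsilon(m+\eta)\big]. \tag{22}$$

If $b>c$ and $\varepsilon$ is small, there is a rest point with $\eta=c$ and $m$ near 1, where $m'^2(b-c)=\varepsilon(m+c)$. The payer covers exactly the cost of helping and keeps the surplus. At this point $|\nabla W|^2=\varepsilon(b-c)(m+c)$. A residual of the order appearing in Theorem 3a is thus already present in the mean dynamics.

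If $b<c$, helping is wasteful. The incentive eventually stays below $b$, and $m\to0$, as it should.

Now let the payer differentiate its *gross* return, so that $b$ replaces $b-\eta$ in (22). LIO's extrinsic objective does this. So does the update in [3], where the last step of Eq. (12) holds the recipient's new policy fixed in the payment term.

Even for $b<c$, there is then a rest point with $\eta=c$ and $m'^2b=\varepsilon(m+c)$, at which $m\to1$ as $\varepsilon\to0$. Its Jacobian is

$$\begin{pmatrix}0&m'\\ \beta m'(2bm''-\varepsilon)&-\beta\varepsilon\end{pmatrix}.$$

Since $m''<0$ for $m>1/2$, the determinant is positive and the trace is negative. The rest point is therefore stable, although it nearly *minimizes* welfare. Patient payers that use gross returns can thus keep buying behavior that costs more than it is worth.

## V. Summary and Further Work

When incentives are paid and payers differentiate their net returns, selfish learning has the energy function (8) in every smooth game. For patient payers, this yields stationarity of welfare without any separation of time scales. In finite stochastic games with a full-support start, it yields a polynomial sample bound for regularized softmax learners to reach an equilibrium of the game with payments. With exploration noise and fast incentive learning, the learners approximately sample a Gibbs distribution of social welfare and so approach the global optimum.

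**Further Work.** The cancellation in Lemma 2 uses linear incentives and a common rate $\beta$. We have not treated neural incentive functions, unequal incentive learning rates, or a second episode drawn after the policy step. Theorem 6 gives no explicit bound on $\varepsilon_0$ or on the waiting time, and the waiting time may be exponential in $1/\tau$. It also remains open how the surplus is divided in general, and how much of it an agent can capture by departing from the learning rule.
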